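# Quasi-Reducibility and Pattern Difference in Non-Left-Linear Logically Constrained Term Rewrite Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rewrite system is quasi-reducible if it can rewrite every application of a defined symbol to ground constructor terms. Nishida, Kojima, and Nakamura decided this property for logically constrained term rewrite systems (LCTRSs) with decidable theories, provided that the system is left-linear and no user-defined constructor has a theory sort. In this paper, we remove both provisos. For finite LCTRSs whose guards lie in a Boolean-closed class with equality, failure of quasi-reducibility reduces in nondeterministic polynomial time to satisfiability in that class. The same holds for non-existence of a finite difference of two finite sets of constrained patterns, linear or not, and we compute a finite difference whenever one exists. We then admit rules between constructors, over the integers and still without left-linearity. For quantifier-free linear guards, quasi-reducibility is coNP-complete without such rules, EXPTIME-complete if their guards only compare variables and constants, and undecidable if they may also test $x=y+1$.

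## 1 Introduction

*Quasi-reducibility*, the reducibility of every call of a defined symbol on ground constructor terms, is a standard hypothesis of rewriting induction [7]. It is closely tied to differences of patterns. Let $\mathcal G(P)$ be the set of ground constructor instances of a pattern set $P$. A *finite difference* of $P$ and $Q$ is a finite pattern set $U$ with $\mathcal G(U)=\mathcal G(P)\setminus\mathcal G(Q)$. If $P$ consists of the most general patterns and $Q$ of the left-hand sides of a system, then $U$ is a *complement* of $Q$ and lists the missing cases.

In *logically constrained term rewrite systems* (LCTRSs) [13], patterns carry guards over a built-in theory. Nishida, Kojima, and Nakamura [16] gave a difference operator and a complement algorithm for such patterns. They deduced that quasi-reducibility is decidable for finite LCTRSs with decidable theories under two assumptions: the system is left-linear, and no user-defined constructor has a theory sort. More general classes and complexity were left as future work. Their approach does not carry over directly, because non-linear patterns need not have a finite complement.

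*Example 1.1.* Take integer lists built from $\mathsf{nil}$ and $\mathsf{cons}$, and let $\mathcal R_1$ consist of

$$
(1)\ \ \mathsf f(xs,xs,y)\to\mathsf 0\ [y\ge \mathsf 0],\qquad
(2)\ \ \mathsf f(\mathsf{cons}(x,xs),ys,y)\to\mathsf 1\ [y>\mathsf 0].
$$

Let $\mathcal R_1'$ have the guard $y\ge\mathsf 0$ in (2) instead. The missing cases of $\mathcal R_1'$ are $\mathsf f(xs,ys,y)\,[\mathsf 0>y]$ and $\mathsf f(\mathsf{nil},\mathsf{cons}(x,ys),y)\,[y\ge\mathsf 0]$. We will see that no finite set of constrained patterns describes those of $\mathcal R_1$. Thus, existence of a finite complement depends on the guards.

A third assumption is built into the definitions of [16]: constructors are free, i.e., no rule rewrites a constructor term. The classical theorem for unconstrained systems [11, 18] does not need it, and it excludes data structures such as sorted lists.

*Example 1.2.* Let $\mathcal R_2$ define $\mathsf h$ on all lists of length at most two, and let it contain

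$$
\begin{aligned}
\mathsf{cons}(x,\mathsf{cons}(y,zs))&\to\mathsf{cons}(y,\mathsf{cons}(x,zs))\ \ [x>y],\\
\mathsf{cons}(x,\mathsf{cons}(x,zs))&\to\mathsf{cons}(x,zs),\\
\mathsf h(\mathsf{cons}(x,\mathsf{cons}(y,\mathsf{cons}(z,zs))))&\to z-x\ \ [z\ge x+\mathsf 2].
\end{aligned}
$$

With $\mathsf{cons}$ as a constructor, $\mathcal R_2$ is quasi-reducible because irreducible lists are strictly increasing. The rules for $\mathsf h$ alone are not exhaustive.

In this paper, we drop the first two assumptions for arbitrary theories, and relax the third over the integers. Systems have finitely many rules and non-value symbols. Guards come from a class with equality that is closed under Boolean operations and variable substitution. Our contributions are the following.

(i) We characterize when two finite sets of constrained patterns have a finite difference, and compute one whenever it exists. Existence is decidable exactly when satisfiability of guards is (Theorem 4.4).

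(ii) For free constructors, failure of quasi-reducibility reduces in nondeterministic polynomial time to satisfiability of guards (Theorem 5.1). This gives necessary and sufficient conditions on the theory for decidability, and tight bounds for linear integer arithmetic (Corollary 5.2).

(iii) For integer LCTRSs whose constructor rules only compare variables and constants, quasi-reducibility is decidable if the other guards are Presburger formulas. It is EXPTIME-complete if they are quantifier-free and linear (Theorem 5.5). Successor tests in constructor rules make it undecidable (Proposition 5.6).

## 2 Preliminaries

In this section, we fix notation for LCTRSs [13, 16]. See [1] for term rewriting and [4] for tree automata.

A built-in theory has *theory sorts*, including $\mathit{bool}$. Each theory sort $\iota$ has a non-empty set $\mathcal Val_\iota$ of constants, called *values*, in bijection with its universe. We write $\mathcal Val$ for the set of all values. The other theory symbols are *calculation symbols*, and include equality and the Boolean connectives. A *constraint* is a theory term of sort $\mathit{bool}$. The user adds further sorts and symbols, and these symbols may have theory sorts.

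In a rule $\ell\to r\ [\varphi]$, the term $\ell$ is neither a variable nor a theory term, and $\varphi$ is a constraint. The rule rewrites $\ell\gamma$ to $r\gamma$ if $\gamma$ maps $\mathcal Var(\varphi)\cup(\mathcal Var(r)\setminus\mathcal Var(\ell))$ to values and makes $\varphi$ true. In addition, a calculation symbol applied to values rewrites to its result.

The signature is split as $\Sigma=\mathcal D\uplus\mathcal C$ into *defined symbols*, which include the calculation symbols, and *constructors*, which include the values. Until Section 5.2, roots of left-hand sides are defined symbols. The set $\Sigma\setminus\mathcal Val$ is finite and is part of the input, and $m$ denotes the number of sorts. (In the setting of [16], calculation symbols need no test and can be left out of $\mathcal D$, so their number is irrelevant.)

A *pattern* is a term $f(t_1,\dots,t_n)$ with $f\in\mathcal D$ and $\mathcal C$-terms $t_i$. An LCTRS is *quasi-reducible* if all ground patterns are reducible.

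The *height* of a term is the maximal length of its positions. A sort is *unbounded* if it has ground $\mathcal C$-terms of arbitrarily large height. A ground $\mathcal C$-term of height at least $m$ repeats a sort on some path, so by pumping its own sort is unbounded.

**Definition 2.1 (guard class).** A *guard class* $\mathcal F$ is a set of first-order formulas over the theory that contains $\mathsf{true}$, $x=y$, and $x=v$ for values $v$, and is closed under $\neg$, $\wedge$, and substitution of variables for free variables. Its satisfiability problem is $\mathrm{SAT}(\mathcal F)$.

Examples are all constraints, the linear integer constraints (with numbers in binary), and all Presburger formulas.

**Definition 2.2 (instances).** A *constrained term* $t\,[\phi]$ consists of a term $t$ and a formula $\phi$, its *guard*, whose free variables occur in $t$. These variables are called *logical*. The set $\mathcal G(t\,[\phi])$ consists of all $t\theta$ such that $\theta$ maps variables to ground $\mathcal C$-terms, maps logical variables to values, and makes $\phi$ true.

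A variable is *repeated* if it occurs at least twice in $t$. For $B\in\mathbb N\cup\{\infty\}$, the subset $\mathcal G^B(t\,[\phi])$ is obtained by requiring $x\theta$ to have height at most $B$ for every repeated $x$. Both notations extend to sets by union.

Constrained terms are assumed *value-free*: each occurrence of a value $v$ in $t$ is replaced by a fresh variable $x$, and $x=v$ is added to the guard [12].

A rule $\ell\to r\ [\varphi]$ gives the constrained term $\ell\,[\exists\vec z.\,\varphi]$, where $\vec z$ lists $\mathcal Var(\varphi)\setminus\mathcal Var(\ell)$. We call $\exists\vec z.\,\varphi$ the *guard of the rule*. Rules with a variable of non-theory sort in $\mathcal Var(r)\setminus\mathcal Var(\ell)$ never apply and are ignored. A calculation symbol $f$ gives $f(\vec x)\,[\bigwedge_i x_i=x_i]$. Let $Q_{\mathcal R}$ be the set of constrained patterns obtained from $\mathcal R$ in these two ways. Then a ground pattern is a redex if and only if it lies in $\mathcal G(Q_{\mathcal R})$.

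A problem *NP-reduces* to another if there is a nondeterministic polynomial-time algorithm such that an input is a yes-instance of the first exactly when some run outputs a yes-instance of the second. The first problem then inherits decidability, and membership in NP or NEXPTIME, from the second.

## 3 Diagrams of Ground Patterns

In this section, we describe a ground pattern by a small graph that retains what matching can observe. We then use these graphs to decide inclusion without building complements.

Fix $K\ge m$. The *level* of a ground term is its height if this is at most $K$, and $\infty$ otherwise. For $c\in\Sigma\setminus\mathcal Val$, let $\nu(c,k)$ be the possibly infinite number of terms $c(\vec w)$ of level $k$ whose arguments are ground $\mathcal C$-terms. If $\nu(c,\infty)>0$, then an argument sort of $c$ is unbounded, so these terms have arbitrarily large heights.

**Definition 3.1 (diagram).** A *diagram* is a finite acyclic graph with a root from which all nodes are reachable. Every node has a level in $\{0,\dots,K,\infty\}$. It is either a *value node*, with a theory sort and no successors, or is labelled by a non-value symbol. The root is labelled by a defined symbol, and all other labels are constructors. A labelled node is either *open*, with no successors, or *expanded*, with a list of successors fitting the argument sorts of its label. We require the following.

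- (D1) Value nodes and expanded constants have level $0$. The level of any other expanded node is one more than the largest level of its successors, where numbers above $K$ count as $\infty$.
- (D2) No two expanded nodes have the same label and successor list.
- (D3) At most $\nu(c,k)$ nodes have label $c$ and level $k$.

A *realization* is an injective map $\eta$ that sends each value node to a value of its sort, and each node with label $c$ and level $k$ to one of the terms counted by $\nu(c,k)$. It must satisfy $\eta(v)=c(\eta(v_1),\dots,\eta(v_n))$ whenever $v$ is expanded with label $c$ and successors $v_1,\dots,v_n$.

For a finite set $Q$ of constrained patterns, let $\Pi(Q)$ contain $\epsilon$ and, for each $t\,[\psi]\in Q$, the leftmost position of each distinct subterm of $t$. This set is prefix-closed. It is computable in polynomial time even if terms are given as directed acyclic graphs (dags). Let $N(Q)=|\Pi(Q)|\cdot(1+a)$, where $a$ is the maximal arity. A diagram *covers* $Q$ if no position in $\Pi(Q)$ leads from the root to an open node.

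Every ground pattern $w$ has a diagram $\Delta(w,Q)$. Its nodes are the distinct terms among the $w|_p$ with $p\in\Pi(Q)\cap\mathcal Pos(w)$ and their direct subterms. Values are value nodes, the other terms $w|_p$ are expanded, and the rest are open. This diagram covers $Q$, has at most $N(Q)$ nodes, and is realized by the identity.

A *match* of $t\,[\psi]$ is a map $\mu$ from subterms of $t$ to nodes that sends $t$ to the root, each $c(u_1,\dots,u_n)$ to an expanded node with label $c$ and successors $\mu(u_1),\dots,\mu(u_n)$, and logical variables to value nodes. There is at most one match. It is a *$B$-match* if it sends repeated variables to nodes of level at most $B$. Using value nodes as variables, we obtain a formula $\psi\mu$.

*Example 3.2.* Let $Q$ consist of the left-hand side of (1) with its guard, and let $w=\mathsf f(v,v,\mathsf 0)$ with $v=\mathsf{cons}(\mathsf 3,\mathsf{nil})$. Then $\Delta(w,Q)$ has the expanded nodes $w$ and $v$, the open node $\mathsf{nil}$, and two value nodes. The match sends $xs$ to $v$, so it is a $1$-match but not a $0$-match.

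The next two lemmas are proved in Appendix A.

**Lemma 3.3.** *Let $H\in\mathbb N$. Every injective, sort-preserving assignment of values to the value nodes of a diagram extends to a realization in which all open nodes of level $\infty$ receive terms of height greater than $H$.*

**Lemma 3.4.** *Let $\eta$ realize a diagram covering $Q$, and let $w$ be the term of the root. Let $t\,[\psi]\in Q$ and $B\in\{0,\dots,K,\infty\}$. Then $w\in\mathcal G^B(t\,[\psi])$ if and only if $t\,[\psi]$ has a $B$-match $\mu$ such that $\eta$ satisfies $\psi\mu$. The matching substitution is then $x\mapsto\eta(\mu(x))$.*

**Theorem 3.5 (inclusion).** *Given finite sets $P,Q$ of constrained patterns with guards in $\mathcal F$, possibly as dags, and a bound $B$ that is $\infty$ or written in unary, the problem $\mathcal G(P)\not\subseteq\mathcal G^B(Q)$ NP-reduces to $\mathrm{SAT}(\mathcal F)$.*

*Proof (Sketch).* Guess a diagram covering $P\cup Q$. Ask for distinct values that satisfy the guard of some matching member of $P$ and falsify the guards of all $B$-matching members of $Q$. Appendix A gives the details, including the test of (D3). ∎

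## 4 Difference of Non-Linear Constrained Patterns

In this section, we determine when a finite difference exists. We begin with dividends whose arguments are distinct variables, and then reduce the general case to this one.

### 4.1 Difference for Flat Dividends

**Definition 4.1 (finite difference).** A *finite difference* of $P$ and $Q$ is a finite set $U$ of constrained patterns, with arbitrary guards, such that $\mathcal G(U)=\mathcal G(P)\setminus\mathcal G(Q)$.

The only obstacle turns out to be a repeated variable that must stand for arbitrarily high terms. Put $b(Q)=m+N(Q)$.

**Proposition 4.2.** *Let $X=\mathcal G(g(\vec x)\,[\phi])$ with distinct variables $\vec x$, and let $Q$ be a finite set of constrained patterns with $\mathcal G(Q)\subseteq X$. Suppose that $\phi$ and the guards of $Q$ lie in $\mathcal F$. The following are equivalent:*

1. *$X\setminus\mathcal G(Q)=\mathcal G(U)$ for some finite set $U$ of constrained patterns;*
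2. *$\mathcal G(Q)=\mathcal G^H(Q)$ for some $H\in\mathbb N$;*
3. *$\mathcal G(Q)=\mathcal G^{b(Q)}(Q)$.*

*If they hold, one can compute such a $U$ consisting of linear patterns with guards in $\mathcal F$.*

*Proof (Sketch).* For 1⇒2, we change a term below the depth of all patterns involved, destroying every equality between high subterms. For 2⇒3, we pump by Lemma 3.3. For 3⇒1, we express equality of terms of bounded height by equations between values. The full argument is in Appendix B. ∎

*Example 4.3.* In $\mathcal R_1$, the term $\mathsf f(w,w,\mathsf 0)$ is an instance of (1) only, for every list $w$. Hence statement 2 fails, and there is no finite complement. In $\mathcal R_1'$, rule (2) covers all instances of (1) with $xs\ne\mathsf{nil}$, so statement 2 holds with $H=0$.

### 4.2 Extension to Sets of Arbitrary Dividends

Let $s\,[\phi]$ be a constrained pattern with variables $\vec x$, and let $g$ be a fresh defined symbol. For a finite set $Q$ renamed apart from $s$, we define $Q/s[\phi]$ as follows. It contains $g(\vec x)\sigma\,[\phi\sigma\wedge\psi\sigma]$ for each $t\,[\psi]\in Q$ such that $s$ and $t$ have a most general unifier $\sigma$ mapping the logical variables of both to variables.

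**Theorem 4.4 (finite differences).** *Let $P,Q$ be finite sets of constrained patterns with guards in $\mathcal F$.*

1. *A finite difference of $P$ and $Q$ exists if and only if $\mathcal G(Q')=\mathcal G^{b(Q')}(Q')$ for all $Q'=Q/s[\phi]$ with $s\,[\phi]\in P$.*
2. *If one exists, then one with guards in $\mathcal F$ can be computed. Its patterns are linear if those of $P$ are.*
3. *Non-existence NP-reduces to $\mathrm{SAT}(\mathcal F)$, and $\mathrm{SAT}(\mathcal F)$ reduces to non-existence in polynomial time.*

*Proof.* Fix $s\,[\phi]\in P$ and put $X=\mathcal G(g(\vec x)\,[\phi])$. The map $e\colon g(\vec x)\theta\mapsto s\theta$ is a bijection from $X$ to $\mathcal G(s\,[\phi])$.

Common instances of $s\,[\phi]$ and $t\,[\psi]$ come from ground instances of $\sigma$ that satisfy both guards. Since $s$ and $t$ are value-free, so is $\sigma$. Hence there is no common instance if $\sigma$ maps a logical variable to a non-variable. It follows that $\mathcal G(V/s[\phi])=e^{-1}(\mathcal G(V))$ for every finite set $V$ of constrained patterns.

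If $U$ is a finite difference, then $\mathcal G(U/s[\phi])=X\setminus\mathcal G(Q/s[\phi])$, and Proposition 4.2 gives the stated condition. Conversely, under this condition the proposition computes linear constrained patterns describing $X\setminus\mathcal G(Q/s[\phi])$. Replacing each such $g(\vec u)\,[\chi]$ by $s\{\vec x\mapsto\vec u\}\,[\chi]$ describes the image under $e$, which is $\mathcal G(s\,[\phi])\setminus\mathcal G(Q)$. Taking the union over $P$ proves 1 and 2.

For 3, guess $s\,[\phi]\in P$ and compute $Q'=Q/s[\phi]$ in polynomial time by unification on dags [1]. The number $b(Q')$ is polynomial in the input size, so Theorem 3.5 applies to $\mathcal G(Q')\not\subseteq\mathcal G^{b(Q')}(Q')$.

For the converse reduction, take $\phi(\vec x)\in\mathcal F$ and variables $y,z$ of a sort generated by a constant and a unary constructor. By Proposition 4.2, the sets $\{f(\vec x,y,z)\,[\mathsf{true}]\}$ and $\{f(\vec x,y,y)\,[\phi]\}$ have no finite difference exactly when $\phi$ is satisfiable. ∎

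## 5 Quasi-Reducibility of LCTRSs

In this section, we first settle quasi-reducibility for free constructors, and then turn to integer systems with rules between constructors.

### 5.1 Systems with Free Constructors

The following theorem allows non-left-linear rules and user-defined constructors of theory sorts.

**Theorem 5.1.** *For finite LCTRSs with free constructors and guards in a guard class $\mathcal F$, failure of quasi-reducibility NP-reduces to $\mathrm{SAT}(\mathcal F)$. In particular, quasi-reducibility is decidable if $\mathrm{SAT}(\mathcal F)$ is.*

*Proof.* A ground pattern can only be rewritten at its root. Apply Theorem 3.5 to $P=\{f(\vec x)\,[\mathsf{true}]\mid f\in\mathcal D\}$, $Q=Q_{\mathcal R}$, and $B=\infty$. ∎

What is needed from the theory depends on whether constraints use variables outside the left-hand side.

**Corollary 5.2.** *Let $\mathcal L$ be a guard class consisting of constraints. Consider finite LCTRSs with free constructors and constraints in $\mathcal L$.*

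1. *If $\mathcal Var(\varphi)\subseteq\mathcal Var(\ell)$ is required of all rules, then quasi-reducibility is decidable if and only if $\mathrm{SAT}(\mathcal L)$ is. It is coNP-complete if $\mathrm{SAT}(\mathcal L)$ is in NP.*
2. *Without this requirement, it is decidable if and only if truth of sentences $\forall\vec x\,\exists\vec z.\,\varphi$ with $\varphi\in\mathcal L$ is decidable.*

*For linear integer constraints, the two problems are coNP-complete and coNEXPTIME-complete, respectively.*

*Proof.* For the upper bound in 1, take $\mathcal F=\mathcal L$. For 2, let $\mathcal F$ consist of the Boolean combinations of formulas $\exists\vec z.\,\varphi$ with $\varphi\in\mathcal L$. Prenexing reduces $\mathrm{SAT}(\mathcal F)$ in polynomial time to falsity of the sentences in 2.

Conversely, $\forall\vec x\,\exists\vec z.\,\varphi$ is true exactly when $\{f(\vec x)\to\mathsf{true}\ [\varphi]\}$, with $f$ the only user-defined symbol, is quasi-reducible. With $\vec z$ empty, this gives the lower bounds in 1, since $\mathcal L$ expresses propositional logic.

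Finally, satisfiability of linear integer constraints is in NP, and the $\forall^*\exists^*$ fragment of Presburger arithmetic is coNEXPTIME-complete [9]. ∎

### 5.2 Extension to Constructor Rules

From now on, the theory sorts are $\mathit{int}$ and $\mathit{bool}$. The splitting $\Sigma=\mathcal D\uplus\mathcal C$ is part of the input, and left-hand sides may be rooted by constructors. Quasi-reducibility still means that all ground patterns are reducible, now possibly below the root.

**Definition 5.3 (constructor rule, order guard).** A *constructor rule* is a rule whose left-hand side is a $\mathcal C$-term. An *order guard* is a Boolean combination of Boolean variables and comparisons $u=v$, $u\ge v$, $u>v$, where $u,v$ are variables or values.

Let $E$ be a finite set of constrained terms with order guards, each a pattern or a non-variable $\mathcal C$-term. We write $\mathit{NF}(E)$ for the set of ground patterns with no subterm in $\mathcal G(E)$. If $E$ comes from the constructor rules of $\mathcal R$, then the irreducible ground patterns are exactly those in $\mathit{NF}(E)\setminus\mathcal G(Q_{\mathcal R})$.

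Two polynomial-time normalizations preserve emptiness of this set.

- *All values are integers.* Represent the Boolean values by $\mathsf b(\mathsf 0)$ and $\mathsf b(\mathsf 1)$ for a new constructor $\mathsf b$, and add $\mathsf b(x)\,[x\ne\mathsf 0\wedge x\ne\mathsf 1]$ to $E$. A logical Boolean variable $z$ becomes $\mathsf b(z')$ in terms and $z'=\mathsf 1$ in guards.
- *All arities are at most two.* Write $c(t_1,\dots,t_n)$ as $c_1(t_1,c_2(t_2,\dots))$, where each of $c_2,c_3,\dots$ is the only constructor of a new sort.

We assume both below. We first let values range over $\mathbb Q$, and write $\mathit{NF}_{\mathbb Q}(E)$ for the resulting set.

**Proposition 5.4.** *Let $E$, the signature, and positions $p_1,\dots,p_k$ have total size $n$. Let $Z\subseteq\mathbb Q$ be a non-empty finite set, given by its order, that contains the constants of $E$ and numbers $a_1,\dots,a_k$. Let $A$ be the union of $Z$ and some of the open intervals into which $Z$ cuts $\mathbb Q$. One can decide in time $2^{\mathrm{poly}(n+\log|Z|)}$ whether some $w\in\mathit{NF}_{\mathbb Q}(E)$ has all its values in $A$ and satisfies $w|_{p_i}=a_i$ for all $i$.*

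*Proof (Sketch).* Label each position by the order type of the nearby values, and choose values as distinct as the labels permit. Two nearby subterms are then equal exactly when their labelled trees are equal and a finite-state condition holds. This yields a tree automaton with disequality constraints over a finite alphabet. Appendix C carries out the construction. ∎

**Theorem 5.5.** *Consider finite integer LCTRSs, not necessarily left-linear, whose constructor rules have order guards. Quasi-reducibility is decidable if the other rules have Presburger guards. It is EXPTIME-complete if those guards are quantifier-free linear constraints.*

*Proof (Sketch).* The arithmetic guards see only a few values near the root. Once the order of these values and the constants is fixed, they affect the rest of the term only through the number of integers in each gap between them, and larger gaps never hurt. The possible gap vectors form a semilinear set, and one use of Proposition 5.4 handles each linear component. See Appendix D for the full proof and the lower bound. ∎

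The system $\mathcal R_2$ of Example 1.2 belongs to this class. A standard encoding of counter machines shows that the restriction on constructor rules cannot simply be dropped.

**Proposition 5.6.** *If guards of constructor rules may also contain atoms $x=y+\mathsf 1$, then quasi-reducibility is undecidable, even for left-linear systems.*

*Proof.* Take a two-counter machine with initial state $q_0$. Use constructors $\mathsf{nil}:\mathit{run}$ and $q:\mathit{int}\times\mathit{int}\times\mathit{run}\to\mathit{run}$ for each state $q$. The step relation from $q$ to $q'$ is a Boolean combination $\delta_{q,q'}$ of equalities, zero tests, and successor tests. Take the rules

- $q(x,y,q'(x',y',zs))\to\mathsf{nil}\ [\neg\delta_{q,q'}(x,y,x',y')]$ for all $q,q'$;
- $q(x,y,\mathsf{nil})\to\mathsf{nil}$ for non-halting $q$;
- $\mathsf f(\mathsf{nil})\to\mathsf 0$, and $\mathsf f(q(x,y,zs))\to\mathsf 0$ for $q\ne q_0$;
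- $\mathsf f(q_0(x,y,zs))\to\mathsf 0\ [\neg(x=\mathsf 0\wedge y=\mathsf 0)]$.

The irreducible ground patterns are exactly the terms $\mathsf f(w)$ in which $w$ encodes a halting run from $(q_0,0,0)$. ∎

## 6 Related Work

The closest work is [16], whose decidability theorem is generalized by Theorem 5.1 and whose difference operator requires linear divisors. Earlier, Kop [12] gave a test for left-linear LCTRSs that allows user-defined constructors of theory sorts, proved it sound, and conjectured its completeness.

Without guards, Kapur et al. [10] showed coNP-completeness for free constructors. Thiemann and Yamada [21] gave a verified algorithm of optimal complexity that covers non-linear patterns.

Section 3 is close to decision procedures for algebraic datatypes and their combination with other theories [2, 20]. In particular, separating terms by choosing widely spaced heights is a known device, used in [20]. We expect that bare decidability in Theorem 5.1 can also be derived by an encoding into that framework. Such an encoding does not directly express existence of a finite difference, or irreducibility of all subterms.

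Finite differences of unconstrained terms were characterized by Lassez and Marriott [15], and Pichler [17] proved coNP-completeness of finite explicit representability. Restricting repeated variables to finitely many ground terms appears in work on regularity of normal form languages [14]. Proposition 4.2 adapts this idea. It bounds heights instead, since infinitely many terms of bounded height can be compared by a guard.

For unconstrained systems with constructor rules, decidability is due to Plaisted [18] and Kapur, Narendran, and Zhang [11]. Comon and Jacquemard [5] proved EXPTIME-completeness, and Proposition 5.4 relies on their emptiness test. Bouhoula and Jacquemard [3] check sufficient completeness with constrained constructor axioms by means of constrained tree grammars, and obtain a decision procedure for a class of such axioms. As far as we know, that class does not cover integer comparisons combined with arithmetic guards. Abstraction by local order types is standard for constraint automata (see [6]), but those automata do not compare subtrees.

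## 7 Conclusion

We have shown that, for finite LCTRSs with free constructors, deciding quasi-reducibility needs only a satisfiability test for Boolean combinations of guards and equalities. The same test decides whether a finite difference exists. Over Presburger arithmetic, quasi-reducibility stays decidable in the presence of constructor rules with order guards.

We have not implemented the procedures, and the differences we compute are not meant to be small. Producing compact differences, and identifying other theories that admit constructor rules, remain to be done.

## A Proofs for Section 3

*Proof of Lemma 3.3.* Treat the levels $k=0,\dots,K$ in order. The successors of an expanded node of level $k$ have smaller levels, so its term is already determined. These terms have level $k$ by (D1). They are distinct by (D2) and injectivity on the smaller levels. By (D3), each open node of level $k$ can then be given an unused term with its label and level.

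Let $N$ be the number of nodes, and let $o_1,\dots,o_n$ be the open nodes of level $\infty$. By (D3), their labels $c$ satisfy $\nu(c,\infty)>0$. Hence we can choose for them terms of heights $H_1>\max(H,K+N)$ and $H_{i+1}>H_i+N$. The remaining nodes are expanded. Their terms are determined bottom-up and have level $\infty$ by (D1).

If no $o_i$ is reachable from an expanded node, its term has height at most $K+N$. Otherwise the height lies in $[H_i+1,H_i+N]$, where $i$ is the largest reachable index. Thus $\eta(o_i)$ differs from the term of every other node.

Suppose that two distinct nodes have the same term, and choose them with the height of this term minimal. By the above, both are expanded and have level $\infty$. They have the same label and, by minimality, the same successors. This contradicts (D2). ∎

*Proof of Lemma 3.4.* If $\mu$ is a match, put $x\theta=\eta(\mu(x))$. By induction, $u\theta=\eta(\mu(u))$ for all subterms $u$ of $t$, so $w=t\theta$.

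Conversely, let $w=t\theta$. Every $p\in\Pi(Q)\cap\mathcal Pos(w)$ leads to a non-open node with term $w|_p$. This follows by induction on $p$, because $\Pi(Q)$ is prefix-closed and a non-open node whose term has arguments is expanded. Let $\mu(u)$ be the node at the leftmost position of $u$ in $t$, so that $\eta(\mu(u))=u\theta$. If $u=c(u_1,\dots,u_n)$, then $c$ is not a value, so $\mu(u)$ is expanded with label $c$. Its $i$-th successor has the term $u_i\theta$, and hence equals $\mu(u_i)$ by injectivity.

In both directions, $x\theta$ is a value exactly when $\mu(x)$ is a value node, and has height at most $B$ exactly when $\mu(x)$ has level at most $B$. Moreover, $\theta$ satisfies $\psi$ exactly when $\eta$ satisfies $\psi\mu$. ∎

*Proof of Theorem 3.5.* Let $K=m$ if $B=\infty$, and $K=\max(m,B)$ otherwise. Put $N=N(P\cup Q)$. Guess a diagram with at most $N$ nodes that covers $P\cup Q$, and a member $s\,[\phi]\in P$ with a match $\mu_0$. Output the conjunction of

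- $v\ne v'$ for all distinct value nodes $v,v'$ of the same sort,
- $\phi\mu_0$, and
- $\neg\psi\mu$ for all $t\,[\psi]\in Q$ with a $B$-match $\mu$.

If this formula is satisfiable, Lemmas 3.3 and 3.4 give a term in $\mathcal G(P)\setminus\mathcal G^B(Q)$. If $w$ is such a term, then Lemma 3.4 shows that the guess $\Delta(w,P\cup Q)$ leads to a satisfiable formula.

Only the verification of (D3) needs further explanation. We have $\nu(c,\infty)=\infty$ if all argument sorts of $c$ have ground $\mathcal C$-terms and one of them is unbounded, and $\nu(c,\infty)=0$ otherwise. After collapsing each $\mathcal Val_\iota$ to one constant, these are the polynomial-time emptiness and finiteness tests for tree automata [4].

For finite levels, let $e_\iota(k)$ and $l_\iota(k)$ count the ground $\mathcal C$-terms of sort $\iota$ with height equal to $k$ and less than $k$, respectively. Then $e_\iota(k)$ is the sum of $\nu(c,k)$ over the non-value constructors of sort $\iota$, plus the number of values of sort $\iota$ if $k=0$. Also, $\nu(c,0)$ is $1$ for constants and $0$ otherwise. If $c$ has argument sorts $\iota_1,\dots,\iota_n$, then distinguishing the first argument of maximal height gives, for $k<K$,

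$$
\nu(c,k+1)=\sum_{i=1}^n\Big(\prod_{j<i}l_{\iota_j}(k)\Big)\,e_{\iota_i}(k)\,\Big(\prod_{j>i}l_{\iota_j}(k+1)\Big),
$$

with $0\cdot\infty=0$. Only sums and products occur, so every intermediate result may be truncated at $N$. This computes $\min(N,\nu(c,k))$ in polynomial time from the numbers $\min(N,|\mathcal Val_\iota|)$.

These numbers need not be known. Guess $n_\iota\in\{1,\dots,N\}$, use it in place of $|\mathcal Val_\iota|$, and add to the output that $n_\iota$ fresh variables of sort $\iota$ are pairwise distinct. This is sound because the counts are monotone in $n_\iota$. It is complete by the guess $n_\iota=\min(N,|\mathcal Val_\iota|)$. ∎

## B Proof of Proposition 4.2

**1⇒2.** Let $d\ge1$ bound the heights of the patterns in $Q\cup U$, put $H=d+m$, and take $w\in\mathcal G(Q)$. Let $p_1,\dots,p_n$ be the positions of length $d+1$ at which $w$ has a subterm of unbounded sort. Obtain $w'$ by replacing these subterms with ground $\mathcal C$-terms of the same sorts and of heights $H_1>\mathit{height}(w)$ and $H_{i+1}>H_i+d+1$. The terms $w$ and $w'$ have the same symbols down to depth $d$. In particular, $w'\in X$.

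Consider a position $p$ of length at most $d$.

- If no $p_i$ lies below $p$, then $w'|_p=w|_p$. This term has height less than $H_1$. Its height is also at most $H$, because its subterms at depth $d+1$ of $w$ have height less than $m$.
- Otherwise, the height of $w'|_p$ lies in $[H_i+1,H_i+d+1]$ for the largest $i$ with $p<p_i$.

These intervals are disjoint, and no $p_i$ lies below two parallel positions. Hence, if $w'|_p=w'|_q$ for parallel positions $p,q$ of length at most $d$, both fall under the first case. Then $w|_p=w|_q$, and this term has height at most $H$.

Consequently, $w'\in\mathcal G(t\,[\psi])$ implies $w\in\mathcal G^H(t\,[\psi])$ for every $t\,[\psi]\in Q\cup U$. Since $w\notin\mathcal G(U)$, we get $w'\notin\mathcal G(U)$. Thus $w'\in\mathcal G(Q)$, and so $w\in\mathcal G^H(Q)$.

**2⇒3.** Suppose that $w\in\mathcal G(Q)\setminus\mathcal G^{b(Q)}(Q)$, and let $H\in\mathbb N$. Form $\Delta(w,Q)$ with $K=m$. By Lemma 3.3, it has a realization $\eta$ that keeps the values of the value nodes and gives all open nodes of level $\infty$ heights above $H$. Let $w'$ be the term of its root. By Lemma 3.4, $w$ and $w'$ are instances of the same members of $Q$, through the same matches.

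For each such match $\mu$, some repeated variable $x$ is sent to a subterm $\mu(x)$ of $w$ of height greater than $m+N(Q)$. Paths in the diagram are shorter than $N(Q)$, and nodes of finite level have height at most $m$. So an open node of level $\infty$ is reachable from $\mu(x)$, possibly by the empty path. Therefore $\eta(\mu(x))$ has height greater than $H$, and $w'\in\mathcal G(Q)\setminus\mathcal G^H(Q)$. As $H$ was arbitrary, statement 2 fails.

**3⇒1.** Let $B=b(Q)$, let $h\ge1$ bound the heights in $Q$, and put $d=h+B+1$. A *cut* is a linear value-free pattern $u$ with root $g$ and height at most $d$, which has only variables at depth $d$, and whose variables $\vec y$ at smaller depths have theory sorts. There are finitely many cuts up to renaming. Every ground pattern $w$ with root $g$ is $u\theta$ for exactly one cut $u$ and a substitution $\theta$ mapping $\vec y$ to values.

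For a constrained pattern $t\,[\psi]$ of height at most $h$, define a formula $\chi(u,t\,[\psi])$. It is false unless

- $u$ has the symbols of $t$ at all non-variable positions of $t$,
- $u$ has variables at all positions of logical variables of $t$, and
- for each repeated variable of $t$, the subterms of $u$ at its positions have height at most $B$ and differ only in the names of variables.

If these conditions hold, $\chi$ equates corresponding variables in the third item and asserts $\psi$, with each logical variable replaced by the variable of $u$ at its leftmost position.

Since $h+B<d$, a subterm of $u$ at depth at most $h$ has height at most $B$ exactly when the corresponding subterm of $w$ does. In that case all its variables are in $\vec y$. Hence $w\in\mathcal G^B(t\,[\psi])$ if and only if $\theta$ satisfies $\chi(u,t\,[\psi])$. Give each cut $u$ the guard

$$
\bigwedge_{y\in\vec y}y=y\ \wedge\ \chi(u,g(\vec x)\,[\phi])\ \wedge\bigwedge_{t[\psi]\in Q}\neg\chi(u,t\,[\psi]).
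$$

These guards lie in $\mathcal F$. The resulting set $U$ is computable and satisfies $\mathcal G(U)=X\setminus\mathcal G^B(Q)=X\setminus\mathcal G(Q)$. ∎

## C Proof of Proposition 5.4

An *automaton with disequality constraints* is a bottom-up tree automaton whose transitions carry positive Boolean combinations of atoms $\pi\ne\pi'$, for positions $\pi,\pi'$. Such an atom holds at position $r$ of a tree if the subtrees at $r\pi$ and $r\pi'$ exist and differ. We use the emptiness theorem of Comon and Jacquemard in the following form.

**Theorem C.1 ([5]).** *Consider deterministic automata with disequality constraints over symbols of arity at most two, with at most $2^n$ states and transitions. Suppose that each constraint has size at most $n$ and that the distinct positions used have total length at most $n$. Then emptiness is decidable in time $2^{\mathrm{poly}(n)}$.*

**Types.** Let $\Lambda$ consist of $\epsilon$, $1$, $2$, and all contiguous subwords of the $p_i$ and of the positions of terms in $E$. It has polynomial size and is closed under prefixes and suffixes.

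A *type* has two components. The first is a partial map from $\Lambda$ to $(\Sigma\setminus\mathcal Val)\cup\{*\}$ that is defined at $\epsilon$. The second is a total preorder on the union of $Z$ and the positions mapped to $*$, which restricts to the order of $Z$. The arity of a type is that of its symbol at $\epsilon$, with $*$ a constant. There are at most $2^{\mathrm{poly}(n+\log|Z|)}$ types.

Each position $p$ of a ground pattern $w$ has a type. It records the symbols at the positions $pu$ with $u\in\Lambda$, writing $*$ for values, and it orders these values and $Z$ as in $\mathbb Q$. Labelling all positions by their types gives a tree $\widehat w$. Note that $\widehat w|_p$ depends only on $w|_p$.

For any tree $\tau$ of types, the symbols that its labels have at $\epsilon$ form its *skeleton*. Positions of $*$ in the skeleton are *slots*. Let $W(p)$ consist of $Z$ and the slots $pu$ with $u\in\Lambda$. We call $\tau$ *consistent* if

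- its skeleton is a ground pattern with values replaced by $*$;
- the label at each $p$ describes exactly the skeleton at the positions $pu$ with $u\in\Lambda$, and so orders $W(p)$;
- the labels at $p$ and at a child $pi$ order $W(p)\cap W(pi)$ in the same way.

Every $\widehat w$ is consistent. In a consistent tree, an equivalence class of the preorder on $W(pi)$ is *new* if it does not meet $W(p)$. A position is *closed* if no position strictly below it has a new class.

**Generic fillings.** Given a consistent $\tau$, we assign rationals to its slots, visiting parents before children. Elements of $Z$ denote themselves. At the root, choose values for $W(\epsilon)$ according to the label.

When $pi$ is visited, the elements of $W(pi)$ that already have values are those of $W(p)\cap W(pi)$. Indeed, by suffix closure, a slot below $pi$ that lies in $W(o)$ for some $o\le p$ also lies in $W(p)$. By consistency, these values are ordered as the label at $pi$ demands. Each class meeting $W(p)$ inherits its value. Each new class receives a rational outside $Z$ that has not been used before, which density allows us to choose in the required order.

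The result $w$ satisfies $\widehat w=\tau$, and we call it a *generic filling* of $\tau$. Each of its values $b\notin Z$ is introduced at a unique position $o$, and the construction gives the following property.

(∗) If $W(p)$ contains a slot with value $b$ and $p\ne o$, then $p$ has a parent $p'$, and $W(p')\cap W(p)$ contains a slot with value $b$.

By iteration, every $p$ such that $W(p)$ contains the value $b$ satisfies $o\le p$. In particular, $b$ occurs only in $w|_o$.

**Equality of subterms.** For a position $r$, let $\sim_r$ be the equivalence on slots and $Z$ generated by the equalities in the labels at the positions $rv$ with $v\in\Lambda$. Let $\pi,\pi'\in\Lambda$ be parallel, and let $p=r\pi$ and $q=r\pi'$ be positions of $\tau$. The pair $(\pi,\pi')$ is *tied at $r$* if $p$ is closed and, for each slot $pu$ with $u\in\Lambda$, the position $qu$ is a slot with $pu\sim_r qu$.

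**Lemma C.2.** *Let $\widehat w=\tau$. If $(\pi,\pi')$ is tied at $r$ and $\tau|_p=\tau|_q$, then $w|_p=w|_q$. If $w$ is a generic filling, the converse also holds.*

*Proof.* For the first claim, the two subterms have the same skeleton. We show by induction on positions $v$ of $\tau|_p$ that the slots $pvu$ and $qvu$ carry equal values for all $u\in\Lambda$. For $v=\epsilon$, this holds because slots related by $\sim_r$ carry equal values.

For the step, consider a slot $pviu$ with $u\in\Lambda$. As $p$ is closed, the label at $pvi$ equates it with an element of $Z$, or with a slot $pviu'$ such that $iu'\in\Lambda$. The label at $qvi$ is the same, so it equates $qviu$ with that element of $Z$ or with $qviu'$. The induction hypothesis for $v$ completes the step. Taking $u=\epsilon$ now gives $w|_p=w|_q$.

For the converse, let $w$ be generic with $w|_p=w|_q$. Then $\tau|_p=\tau|_q$. A new class strictly below $p$ would introduce a value that occurs in $w|_p$ but not in $w|_q$, so $p$ is closed.

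Let $b$ be the common value of slots $pu$ and $qu$ with $u\in\Lambda$. If $b\in Z$, the labels at $p$ and $q$ equate both slots with $b$. Otherwise, $b$ was introduced at or above the longest common prefix $z$ of $p$ and $q$. By (∗), the labels between $p$ and $z$ link $pu$ to a slot of $W(z)$ with value $b$, and likewise for $qu$. The label at $z$ equates these two slots. All labels used are at positions $rv$ with $v$ a prefix of $\pi$ or $\pi'$. Hence $pu\sim_r qu$. ∎

**The automaton.** Say that $t\,[\psi]\in E$ *fits at $r$* if

- the label at $r$ shows the function symbols of $t$, and slots at the positions of its logical variables;
- this label satisfies $\psi$, with each logical variable read at its leftmost position;
- every pair $(\pi,\pi')$ of distinct positions of one variable in $t$ is tied at $r$.

Let $D_t$ be the disjunction of $\pi\ne\pi'$ over these pairs. It is false if $t$ is linear.

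Call a consistent tree *good* if its root label equates each $p_i$ with $a_i$, its labels place all slots in $A$, and $D_t$ holds at $r$ whenever $t\,[\psi]$ fits at $r$.

If $w$ is as required in the proposition, then $\widehat w$ is good. Indeed, if $t\,[\psi]$ fitted at $r$ and $D_t$ failed there, Lemma C.2 would give $w|_r\in\mathcal G(t\,[\psi])$. Conversely, a generic filling $w$ of a good tree is as required. Indeed, if $w|_r\in\mathcal G(t\,[\psi])$, then by Lemma C.2, $t\,[\psi]$ would fit at $r$ and $D_t$ would fail there.

It remains to recognize the good trees. The state at $r$ stores, for each position $rv$ with $v\in\Lambda$, its label and whether it is closed. A position is closed exactly when its children are closed and have no new class. Together with suffix closure, this shows that the state at $r$ is determined by the label at $r$ and the states of its children.

The state determines the local consistency conditions, membership of slots in $A$, and which members of $E$ fit at $r$. Omit the transitions that violate a local condition or at which a linear member fits. Attach to every other transition the conjunction of the $D_t$ for the fitting members. Final states check the conditions on the root.

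This deterministic automaton accepts exactly the good trees and can be built in time $2^{\mathrm{poly}(n+\log|Z|)}$. Its constraints have polynomial size and use only positions in $\Lambda$. Theorem C.1 completes the proof. ∎

## D Proof of Theorem 5.5

We must decide whether $\mathit{NF}(E)\setminus\mathcal G(Q)$ is non-empty, where $E$ comes from the constructor rules and $Q=Q_{\mathcal R}$.

**Separating the arithmetic.** For $t\,[\psi]\in Q$, let $\psi^\circ$ be the order guard $\bigwedge x=x$, taken over its logical variables. For $J\subseteq Q$, put

$$E_J=E\cup\{t\,[\psi^\circ]\mid t\,[\psi]\in Q\setminus J\}.$$

Let $p_1,\dots,p_k$ be the leftmost positions of the logical variables in the members of $J$. Let $\Phi_J(z_1,\dots,z_k)$ be the conjunction of their negated guards, where a variable with leftmost position $p_i$ is replaced by $z_i$.

Then $\mathit{NF}(E)\setminus\mathcal G(Q)\ne\emptyset$ if and only if, for some $J$, some $w\in\mathit{NF}(E_J)$ has integers at $p_1,\dots,p_k$ that satisfy $\Phi_J$. For the forward direction, take $J=\{t\,[\psi]\in Q\mid w\in\mathcal G(t\,[\psi^\circ])\}$. For the backward direction, $E_J$ excludes the members of $Q\setminus J$, and $\Phi_J$ excludes those of $J$.

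**Gap vectors.** Fix $J$. Also fix a total preorder on $z_1,\dots,z_k$, the number $0$, and the constants in the guards of $E_J$, agreeing with the order of the numbers. There are exponentially many such choices. Number the classes $0,\dots,r$ in increasing order.

A solution $\vec a$ of $\Phi_J$ with this order gives the classes integer values $b_0<\dots<b_r$. Its *gap vector* is $(b_j-b_{j-1}-1)_{1\le j\le r}$. Let $\Gamma\subseteq\mathbb N^r$ be the set of these vectors.

Obtain $E'$ from $E_J$ by replacing every constant in the guards with its class number. Let $\mathcal N$ consist of the terms in $\mathit{NF}_{\mathbb Q}(E')$ that have the class number of $z_i$ at $p_i$ for all $i$. Call $\gamma\in(\mathbb N\cup\{\infty\})^r$ *sufficient* if some term in $\mathcal N$ has, for every $j$, at most $\gamma_j$ distinct values in the open interval $(j-1,j)$.

A strictly increasing renaming of values and constants preserves and reflects order guards and equality of subterms. Therefore, some $w\in\mathit{NF}(E_J)$ has $\vec a$ at $p_1,\dots,p_k$ if and only if the gap vector of $\vec a$ is sufficient. In one direction, we rename $b_j$ to $j$ and the other values to suitable rationals. In the other, we rename $j$ to $b_j$. The values in each bounded interval then fit into the corresponding gap, and there is unlimited room below $b_0$ and above $b_r$. So we must decide whether $\Gamma$ contains a sufficient vector.

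Sufficiency of a single $\gamma$ is an instance of Proposition 5.4. Let $Z$ consist of $0,\dots,r$ and of $\gamma_j$ points in $(j-1,j)$ for each finite $\gamma_j$. Let $A$ be the union of $Z$, the two unbounded intervals, and the intervals $(j-1,j)$ with $\gamma_j=\infty$. By renaming again, $\gamma$ is sufficient exactly when some term in $\mathcal N$ has all its values in $A$.

**Decidability.** The set $\Gamma$ is Presburger-definable. Hence it is effectively a finite union of sets $L=\beta+\mathbb N\rho_1+\dots+\mathbb N\rho_s$ with $\beta,\rho_i\in\mathbb N^r$ [8]. Let $\gamma_L$ be $\infty$ in the coordinates where some $\rho_i$ is positive, and equal to $\beta$ elsewhere.

All members of $L$ are at most $\gamma_L$, so $\gamma_L$ is sufficient if one of them is. Conversely, a term witnessing sufficiency of $\gamma_L$ has finitely many values. It therefore witnesses sufficiency of $\beta+\lambda(\rho_1+\dots+\rho_s)$ for large $\lambda$. Thus it suffices to test the finitely many vectors $\gamma_L$.

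**Upper bound.** Suppose that the guards are quantifier-free and linear. Pass to disjunctive normal form, write integers as differences of natural numbers, and add slack variables. This presents $\Gamma$ as a union of exponentially many projections of solution sets of systems $M\vec x=\vec d$ over $\mathbb N$, each of polynomial size.

The solutions of such a system are the sums of one minimal solution and any number of minimal non-zero solutions of $M\vec x=\vec 0$. By Pottier's bound [19], the minimal non-zero solutions of a homogeneous system with $s$ equations have entries at most $(1+C)^s$, where $C$ is the largest sum of absolute values in a row. Applied to $M\vec x-y\vec d=\vec 0$ with $y=1$, this also bounds the minimal solutions of $M\vec x=\vec d$.

All these vectors thus have polynomial bit length, and exhaustive search finds them in exponential time. We obtain exponentially many vectors $\gamma_L$ whose finite entries are at most exponential. In each use of Proposition 5.4, $\log|Z|$ is therefore polynomial, and the whole procedure runs in exponential time.

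**Lower bound.** As in [5], we reduce from emptiness of the intersection of tree automata $\mathcal A_1,\dots,\mathcal A_n$. This problem is EXPTIME-complete [4], and we may assume that all symbols are constants or binary. Name the states by integers. For every symbol $c$ of arity $j$, take a constructor $c':\mathit{int}^n\times\mathit{tree}^j\to\mathit{tree}$, whose integer arguments record one state for each automaton.

For each $c$ and each choice of root symbols for its subtrees, add a left-linear constructor rule that displays the integer arguments of the node and of its children. Its guard says that, for some $i$, the $i$-th entries do not form a $c$-transition of $\mathcal A_i$. For each $c$, also add a rule with left-hand side $\mathsf f(c'(x_1,\dots,x_n,\vec y))$ whose guard says that some $x_i$ is not final in $\mathcal A_i$. Right-hand sides may be taken equal to left-hand sides.

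The system has polynomial size and only order guards. Its irreducible ground patterns are the terms $\mathsf f(w)$ in which $w$ is a tree annotated with an accepting run of every $\mathcal A_i$. Hence it is quasi-reducible exactly when the intersection is empty. ∎
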